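# The Exact Exponential Cost of Robustifying a Black-Box PCA-like Algorithm with a Statistical Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang & Xu (2015) make a PCA-like algorithm robust to outliers with linearly many calls, provided that it is nearly optimal on every input. We determine the cost when the algorithm is only known to recover a Gaussian spike of fixed strength $\theta\ge1$ from $n$ clean samples. Suppose there are $N$ observations in dimension $p$, with $\log p\ll n\ll N\ll p$ and a fixed outlier fraction $\rho$. A black-box framework that works for every finite constraint set needs $\exp((\Gamma+o(1))n)$ calls to list a direction correlated with the spike, for an explicit $\Gamma(\rho,\theta)>0$. A new variant of RANSAC attains this exponent, while RANSAC itself does not.

The cost remains exponential for algorithms that are accurate on all sub-Gaussian distributions. It also remains exponential when exact projection onto the constraint set is available and the latent scores are known. The hard constraint sets are constructed at random, and we claim no lower bound for a particular set such as the sparse vectors.

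## 1. Statement of Main Results

Let $K$ be a finite list of unit vectors in $\mathbb R^p$, and let $v\in K$ be unknown. An authentic sample has law $P_v=\mathcal N(0,I_p+\theta vv^\top)$. Among $N$ observations, $t=\lceil(1-\rho)N\rceil$ are independent authentic samples. The others are arbitrary and may depend on them. We also consider the *Huber model*, in which the observations are i.i.d. from $(1-\rho)P_v+\rho H$ for some law $H$. The expressed variance (E.V) of a unit vector $w$ is $\langle w,v\rangle^2$.

Throughout, $\theta\ge1$ and $\rho\in(0,1)$ are fixed and $p\to\infty$. We write $a\ll b$ for $a=o(b)$, and "w.h.p." means with probability tending to one. The Euclidean and operator norms are $|\cdot|$ and $\|\cdot\|$.

The framework of Yang & Xu (2015) requires a $(1-\eta)$-optimal solution for each reweighted covariance matrix it produces. Constrained PCA is usually hard in the worst case, and most of its algorithms are analyzed only on clean random data. We ask whether a guarantee of this second kind can be converted into robustness.

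**Definition 1.** *A PCA-like algorithm $\mathcal A:\mathbb R^{n\times p}\to K$ is* valid *if $\min_{w\in K}\mathbb P_{Y\sim P_w^n}[\mathcal A(Y)=w]\to1$.*

**Definition 2.** *A* reduction *is a randomized procedure with unlimited computing power. It sees the observations and the numerical parameters, including $|K|$. It makes at most $Q$ adaptive calls of the following kinds:*

- *a* lookup *returns the $j$-th entry of $K$;*
- *an* algorithm call *returns $\mathcal A(Y)$ for any $Y$ that the reduction chooses;*
- *a* projection *returns $\arg\max_{w\in K}\langle w,y\rangle$ for any unit vector $y$.*

*It outputs at most $Q$ unit vectors. It* fails *if their largest E.V tends to zero in probability.*

A reduction may filter, reweight, mix or transform the observations in any way. Allowing it to output a list only strengthens our lower bounds.

### 1.1. Exact Exponent of the Number of Calls

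Let $b=\rho(2-\rho)$, $\varphi(r)=(r-1-\log r)/2$ and $I=\varphi(1+\theta)$. Define

$$
\Gamma=\frac12\left[\frac{b(1+\theta)}{\theta+b}-\log\Big(1+\frac b\theta\Big)\right].
$$

**Theorem 1.** *Suppose that $\log p\ll n\le N\ll p$, and fix $\eta\in(0,\Gamma)$. Consider any reduction making $Q\le e^{(\Gamma-\eta)n}$ lookups and algorithm calls. There are a list $K$, a valid algorithm, a spike $v\in K$ and a Huber outlier law on which it fails.*

*If projections are also allowed, the same holds with $\min\{\Gamma,I/(1+\theta)\}$ in place of $\Gamma$.*

*Proof.* See Section 3. □

The following procedure attains the exponent $\Gamma$.

**Algorithm 1 (diluted RANSAC).** Let $\kappa=(1-b)(\theta^2-b)/(\theta+b)^2$ and $k=\lfloor\kappa n\rfloor$. Repeat $Q$ times:

1. Choose $k$ observations uniformly without replacement.
2. Append $n-k$ independent $\mathcal N(0,I_p)$ rows.
3. Multiply on the left by a uniformly random $n\times n$ orthogonal matrix.
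4. Call $\mathcal A$ on the result and record its answer.

Let $\mathcal V(\gamma)$ be the Gaussian tail weight function of Xu et al. (2013), namely the integral over $[0,\gamma]$ of the quantile function of $\chi_1^2$.

**Theorem 2.** *Suppose that $1\ll n\ll N$, and fix $\eta>0$. For every $K$, every valid algorithm and arbitrary outliers, Algorithm 1 with $Q=\lceil e^{(\Gamma+\eta)n}\rceil$ records $v$ w.h.p.*

*If $\rho<1/2$, select the recorded $w$ that maximizes the sum of the $t$ smallest values of $\langle z_i,w\rangle^2$ over the observations $z_i$. Then w.h.p.*

$$
\mathrm{E.V}\ \ge\ \frac1\theta\left[(1+\theta)\,\mathcal V\Big(\frac{1-2\rho}{1-\rho}\Big)-1\right]-o(1).
$$

*Proof.* See Section 3. □

A Huber sample has an outlier fraction $\rho+o(1)$ w.h.p., and $\Gamma$ is continuous in $\rho$. Hence $\Gamma$ is the exact exponent in both contamination models.

RANSAC (Fischler & Bolles, 1981) waits for a clean subsample of size $n$, so its exponent is $-\log(1-\rho)$. Since $\Gamma=\rho+O(\rho^2)$, no framework improves on it to first order in $\rho$. It is nevertheless suboptimal at every $\rho$. For $\theta=1$ and $\rho=0.1$, its exponent is about $0.105$ and the optimum is about $0.073$. In this example $\Gamma<I/(1+\theta)$, so projections do not lower the optimum.

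The condition $N\ll p$ cannot be dropped. For small $\rho$, unstructured robust PCA succeeds with $O(p)$ samples and no calls (Jambulapati et al., 2020).

### 1.2. Lower Bounds under Stronger Guarantees

One might suspect that Definition 1 is too specific to the spiked model. A distribution-free guarantee does not remove the exponential cost.

**Theorem 3.** *Fix $\epsilon\in(0,1)$. There are $c,C>0$, depending only on $\epsilon$ and $\theta$, such that the following holds when $\log p\ll m\le N\ll p$. Every reduction making $Q\le e^{c\rho m}$ calls of all three kinds fails on some Huber instance with $|K|=\lceil e^m\rceil$. The algorithm of this instance accepts any number $r$ of rows, and its answer $\hat w$ has both of these guarantees:*

*(a) On every input $Y$, with $\hat\Sigma=Y^\top Y/r$,*

$$\hat w^\top\hat\Sigma\hat w\ge\max_{w\in K}w^\top\hat\Sigma w-\epsilon\|\hat\Sigma\|.$$

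*(b) Suppose that the rows are $r\ge Cm$ i.i.d. copies of any $z$ with $\mathbb E\exp(\langle z,u\rangle^2/\sigma^2)\le2$ for all unit $u$. Let $\Sigma=\mathbb Ezz^\top$. With probability at least $1-e^{-m}$,*

$$\hat w^\top\Sigma\hat w\ge\max_{w\in K}w^\top\Sigma w-\epsilon\sigma^2.$$

*Proof.* See Section 4. □

The algorithms in Theorems 1 and 3 use the slack in their guarantees adversarially. We next consider exact projection, which has no slack and is the primitive behind projected power methods (Yuan & Zhang, 2013; Wang et al., 2023).

We also make the problem easier by taking the latent scores to be random signs and revealing them. After multiplication by its sign, an authentic sample has law $\mathcal N(av,I_p)$, where we allow an unknown amplitude $a\in[1/2,2]$. Without outliers, one projection of the mean of $O(\log|K|)$ samples achieves any fixed E.V below one.

**Theorem 4.** *There are universal $c,C,\rho_0>0$ such that, in this known-score model with fixed $\rho\le\rho_0$, the following hold.*

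*(a) Suppose that $\log p\ll m\le N\le p/\log p$. Every reduction making at most $\exp(c\rho^2\log(1/\rho)\,m)$ lookups and projections fails on some instance with $|K|=\lceil e^m\rceil$. Here the outliers may depend on the authentic samples.*

*(b) For every $K$ with $m=\log|K|\to\infty$, a reduction using $N=\lceil Cm\rceil$ observations and $\exp(O(\rho^2\log(1/\rho)\,m))$ projections returns $\hat w\in K$ with $\langle\hat w,v\rangle\ge0.9$ w.h.p.*

*Proof.* See Section 4. □

A cruder separation holds without oracles. It concerns only the guarantee of Definition 1.

**Proposition 1.** *Assume that one-way functions exist, and fix $\eta\in(0,1)$. There is a polynomial-time computable list $K$, with $\log|K|\le p^\eta$, that has a valid polynomial-time algorithm with $n=O(p^\eta)$. Every polynomial-time estimator using $N\ll p$ observations has vanishing E.V for some $v\in K$ and some Huber outlier law.*

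*Proof.* See Section 4. □

### 1.3. Relation to Earlier Results

The general robust methods of Xu et al. (2013), Yang & Xu (2015) and Steinhardt et al. (2018) rely on quadratic maximization with a worst-case guarantee. Ivkov & Schramm (2026) robustify a class of message passing algorithms, in a different corruption model and using the form of the iteration.

The closest lower bounds we know show a quadratic loss in sample size for robust sparse mean estimation. They hold for statistical query algorithms (Diakonikolas et al., 2017) or under a planted clique variant (Brennan & Bresler, 2020). Our bounds are unconditional in the model of Definition 2, and the loss can be from $\operatorname{polylog}p$ samples to nearly $p$.

Several ideas are borrowed:

- Hiding a point from an oracle is classical in convex geometry (Bárány & Füredi, 1987).
- Detecting the use of a sample through inner products comes from tracing attacks in privacy (Dwork et al., 2015).
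- Random rotations of the rows appear in sparse PCA reductions (Brennan et al., 2018).
- Proposition 1 adapts the erasable key used for adversarial examples (Degwekar et al., 2019).

## 2. Concentration Results

We use Bernstein's inequality and the standard bounds on extreme singular values of Gaussian matrices (Vershynin, 2012). We also use the Chernoff bound $\mathbb P[\chi_n^2\ge rn]\le e^{-n\varphi(r)}$ for $r\ge1$.

### 2.1. Results for Independent Random Variables

**Lemma 1.** *Let $w_1,\dots,w_M$ be independent uniform unit vectors, where $M=\lceil e^m\rceil$ and $\log p\ll m\ll p$. Then w.h.p.:*

*(i) $\max_{i\ne j}|\langle w_i,w_j\rangle|=o(1)$;*

*(ii) $\max_j\langle y,w_j\rangle\ge\sqrt{(2-o(1))m/p}$ for all unit $y$;*

*(iii) $M^{-1}\sum_jw_jw_j^\top\succeq(1-o(1))I_p/p$.*

*Proof.* The density of $\langle y,w_1\rangle$ is proportional to $(1-x^2)^{(p-3)/2}$. Hence, for fixed $a>0$,

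$$\mathbb P\big[\langle y,w_1\rangle\ge\sqrt{2am/p}\,\big]=e^{-(a+o(1))m}.$$

Taking $a=3$ and a union bound gives (i).

For $a<1$, the probability that no $w_j$ reaches this threshold is at most $\exp(-e^{(1-a-o(1))m})$. This survives a union bound over a $1/p$-net of size $(3p)^p$, which gives (ii).

Finally, $\mathbb E\|M^{-1}\sum_jw_jw_j^\top-I_p/p\|_F^2\le1/M\ll p^{-2}$, which gives (iii). □

**Lemma 2.** *(Kearns & Saul, 1998; Berend & Kontorovich, 2013) If $B$ is Bernoulli with mean $q\in(0,1/2)$, then for all real $x$,*

$$\mathbb Ee^{x(B-q)}\le\exp\left(\frac{(1-2q)x^2}{4\log((1-q)/q)}\right).$$

### 2.2. Results for the Posterior of the Spike

The posterior of a uniform spike is a Bingham distribution. Gaussian comparisons for this family are used in simulation (Kent et al., 2018). We need one that loses no constant.

**Lemma 3.** *Let $v$ have density proportional to $\exp(v^\top Bv/2)$ on the unit sphere of $\mathbb R^p$. If $B,D\succeq0$ and $B+D\prec pI_p$, then*

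$$\mathbb E\exp(v^\top Dv/2)\le\det\big(I_p-D(pI_p-B)^{-1}\big)^{-1/2}.$$

*Proof.* Work in an eigenbasis of $B$, with eigenvalues $\beta_i$. The tangent field $v_i(e_i-v_iv)$ has divergence $1-pv_i^2$ on the sphere. Integration by parts gives

$$\mathbb E\big[v_i^2(p-\beta_i+v^\top Bv)\big]=1.$$

Since $v^\top Bv\ge0$, we get $\mathbb Ev_i^2\le1/(p-\beta_i)$. Mixed second moments vanish by symmetry, so $\mathbb Evv^\top\preceq(pI_p-B)^{-1}$.

Applying this to $B+xD$, for $0\le x\le1$, yields

$$\frac d{dx}\log\int e^{v^\top(B+xD)v/2}\,dv\le\tfrac12\operatorname{tr}\big[D(pI_p-B-xD)^{-1}\big].$$

The right side is the derivative of $-\frac12\log\det(pI_p-B-xD)$. Integrate over $x$. □

Now let $v$ be uniform, and let $Z\sim P_v^N$ have rows $z_i$, with $1\ll N\ll p$. If $\xi\to0$ slowly enough, then $\|Z\|^2\le(1+\xi)p$ w.h.p. For a matrix $Y$ with $p$ columns, define

$$\ell_i=|Yz_i|^2/p^2.$$

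This measures how much of $z_i$ is present in $Y$. A copied row contributes about one, while an independent Gaussian row contributes about $1/p$.

**Lemma 4.** *Fix $s\in(0,1/(1+\theta))$. Condition on $Z$ with $\|Z\|^2\le(1+\xi)p$, and fix $Y\in\mathbb R^{r\times p}$ with $\|Y\|^2\le(1+\xi)p$. Uniformly in these choices, for large $p$:*

*(a) There is $S\succeq0$ with $\|S\|\le1+\theta+o(1)$ and $\operatorname{tr}S=\|Y\|_F^2/p+(\theta+o(1))\sum_i\ell_i$, such that*

$$\mathbb E\big[e^{s|Yv|^2/2}\mid Z\big]\le\det(I_r-sS)^{-1/2}.$$

*(b) The logarithm of this expectation is at most*

$$-\frac r2\log(1-s)-\frac12\log\Big(1-\frac{s\theta}{1-s}\Big)\sum_i\ell_i+o(1)\,r.$$

*(c) Every unit $y$ satisfies $\mathbb P[p\langle y,v\rangle^2\ge x\mid Z]\le C_{s,\theta}\,e^{-sx/2}$.*

*Proof.* The posterior has the form in Lemma 3, with $B=\frac\theta{1+\theta}Z^\top Z$. The function $x\mapsto(1-\frac\theta{1+\theta}x)^{-1}$ is convex, and equals $1$ at $0$ and $1+\theta$ at $1$. Bounding it by its chord on $[0,1+\xi]$ gives

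$$p(pI_p-B)^{-1}\preceq I_p+\theta'Z^\top Z/p,\qquad\theta'=\theta+o(1).$$

Let $F=YZ^\top/p$, so that $\|F\|\le1+\xi$ and $\|F\|_F^2=\sum_i\ell_i$. Put $S=YY^\top/p+\theta'FF^\top$. Then $Y(pI_p-B)^{-1}Y^\top\preceq S$ and $s\|S\|<1$. Thus Lemma 3 applies with $D=sY^\top Y$ and gives (a).

For (b), use $I_r-sS\succeq(1-s(1+\xi))I_r-s\theta'FF^\top$. Bound the negative logarithm of each eigenvalue by its chord as the corresponding eigenvalue of $FF^\top$ ranges over $[0,(1+\xi)^2]$. The errors total $o(1)\,r$ because $\sum_i\ell_i\le(1+\xi)^2r$.

For (c), take $Y=\sqrt p\,y^\top$ and apply Markov's inequality. □

## 3. Proofs of Section 1.1

Set $\lambda=-\log(1-\rho)$ and $s=b/(\theta+b)$. Then $s<1/(1+\theta)$, and

$$
-\tfrac12\log\Big(1-\frac{s\theta}{1-s}\Big)=\lambda,\qquad
\Gamma=\tfrac12\big[s(1+\theta)+\log(1-s)\big]. \tag{1}
$$

As a function of $s$, the last expression increases from $0$ to $I$ on $[0,\theta/(1+\theta)]$. Hence $0<\Gamma\le I$. Also,

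$$\Gamma-\lambda=\tfrac12\big[s(1+\theta)+\log(1-s(1+\theta))\big]<0,$$

so the exponent is strictly below that of RANSAC.

The proof of Theorem 1 has three steps.

1. Construct outliers that look exactly like authentic samples, and a valid algorithm that recognizes traces of them.
2. Simulate the reduction without knowing the spike.
3. Show that a call which carries the spike almost always carries a trace of an outlier.

### 3.1. Step 1

Let $m=(I-\eta/2)n$ and $M=\lceil e^m\rceil$. Draw independent uniform unit vectors $v,w_1,\dots,w_M$ and a uniform index $j^*$. The list $K$ is $W=(w_1,\dots,w_M)$ with entry $j^*$ replaced by $v$.

Draw a pool $\mathcal P$ of $p^3$ independent samples from $P_v$. The outlier law $H$ is uniform on $\mathcal P$.

Let $\xi\to0$ slowly. The algorithm returns $v$ if all three conditions hold:

$$
\begin{aligned}
&\text{(I)}&&\|Y\|^2\le(1+\xi)p,\\
&\text{(II)}&&|Yv|^2\ge(1-\xi)(1+\theta)n,\\
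&\text{(III)}&&|Yo|^2\le2(1+\theta)n|o|^2\quad\text{for every }o\in\mathcal P.
\end{aligned}
$$

Otherwise it returns the $w\in K\setminus\{v\}$ that maximizes $|Yw|$. Ties are always broken by index.

**Lemma 5.** *If $K$ satisfies Lemma 1(i), this algorithm is valid, whatever the pool.*

*Proof.* Let $Y\sim P_v^n$. Conditions (I) and (II) hold w.h.p. For each fixed $o$, the variable $|Yo|^2/|o|^2$ is stochastically dominated by $(1+\theta)\chi_n^2$. Thus (III) fails with probability at most $p^3e^{-n\varphi(2)}\to0$.

Now let $Y\sim P_w^n$ for another $w\in K$. Then $|Yw|^2$ reaches the threshold in (II) w.h.p. Every other member of $K$ has variance $1+o(1)$ under $P_w$, so it reaches that threshold with probability at most $e^{-(I-o(1))n}$. By a union bound, none does. Hence (II) fails and the algorithm returns $w$. □

### 3.2. Step 2

Let $\mathcal O$ be the set of outlier indices. The probability that some pool member is drawn twice is at most $N^2/p^3$. Up to total variation $o(1)$, we may therefore generate the experiment as follows.

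First draw $v$ and $Z\sim P_v^N$. Independently, put each index in $\mathcal O$ with probability $\rho$. Place the rows $z_i$, $i\in\mathcal O$, at random distinct positions of the pool, and fill the rest with fresh samples. In this description, $\mathcal O$ is independent of $(v,Z)$.

Consider the *simulated run* of the reduction on $Z$. Lookups and projections are answered from $W$, and an algorithm call is answered by $\arg\max_{w\in W}|Yw|$. This run depends only on $Z$, $W$ and the reduction's coins.

Condition on these three objects. We may assume that $\|Z\|^2\le(1+\xi)p$ and that $W$ satisfies Lemma 1. All simulated calls and outputs are now fixed. The variables $v,\mathcal O,j^*$ are conditionally independent, and $v$ has its posterior law.

Call a simulated call *revealing* if its true answer differs from its simulated answer. If no call is revealing, the two runs coincide. A call can be revealing only if its simulated answer is entry $j^*$, which has probability $1/M$, or if its true answer is $v$.

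### 3.3. Step 3

Fix an algorithm call $Y$ that satisfies (I), and let

$$\mathcal H=\{i:\ell_i>3(1+\theta)n/p\}.$$

Because $|z_i|^2\le(1+\xi)p$, condition (III) forces $\mathcal H\cap\mathcal O=\varnothing$. This event has probability $e^{-\lambda|\mathcal H|}$.

Each $\ell_i$ is at most $(1+\xi)^2$, and their sum is at most $(1+\xi)^2n$. The indices outside $\mathcal H$ contribute $O(nN/p)=o(n)$. Therefore

$$\sum_i\ell_i\le|\mathcal H|+o(n).$$

By Lemma 4(b), Markov's inequality and (1), condition (II) has probability at most

$$\exp\Big(-\tfrac n2s(1+\theta)-\tfrac n2\log(1-s)+\lambda\sum_i\ell_i+o(n)\Big)\le e^{-\Gamma n+\lambda|\mathcal H|+o(n)}.$$

Since $v$ and $\mathcal O$ are conditionally independent, the two probabilities multiply and $|\mathcal H|$ cancels:

$$\mathbb P[\mathcal A(Y)=v]\le e^{-\Gamma n+o(n)}.$$

Also $1/M\le e^{-(\Gamma-\eta/2)n}$. Thus w.h.p. none of $e^{(\Gamma-\eta)n}$ lookups and algorithm calls is revealing.

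Suppose that a projection of $y$ returns $v$ while its simulated answer is not entry $j^*$. Then Lemma 1(ii) gives $p\langle y,v\rangle^2\ge(2-o(1))m$. Lemma 4(c), with its parameter arbitrarily close to $1/(1+\theta)$, bounds the probability by

$$e^{-m/(1+\theta)+o(m)}. \tag{2}$$

This gives the stated exponent when projections are allowed.

Finally, apply Lemma 4(c) with $x=\sqrt{np}$ to the $e^{O(n)}$ simulated outputs. W.h.p. they all have E.V at most $\sqrt{n/p}\to0$.

The reduction therefore fails on average over our construction, and the algorithm is valid w.h.p. by Lemma 5. Fixing a suitable $(K,v,\mathcal P)$ for each $p$ proves Theorem 1. □

### 3.4. Proof of Theorem 2

We show that one trial has nearly the law $P_v^n$. Put

$$r_1=\frac1{1-s(1+\theta)},\qquad r_2=\frac1{1-s}.$$

We have $0<\kappa<1$, and direct substitution using (1) gives

$$
\kappa(1+\theta)r_1+(1-\kappa)r_2=1+\theta,\qquad
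\kappa\big(\lambda+\varphi(r_1)\big)+(1-\kappa)\varphi(r_2)=\Gamma. \tag{3}
$$

Fix a small $\zeta>0$, and condition on the values $x_i=\langle z_i,v\rangle$ of the authentic samples. Call a trial *promising* if its chosen set $J$ contains only authentic samples and

$$\Big|\sum_{i\in J}x_i^2-\kappa(1+\theta)r_1n\Big|\le\zeta n. \tag{4}$$

To count such sets, split a large bounded interval into finitely many short intervals. Let $\pi_j$ be their masses under $\mathcal N(0,1+\theta)$, and $\nu_j$ their normalized masses under $\mathcal N(0,(1+\theta)r_1)$. Choose the partition so that:

- $\sum_j\nu_j\log(\nu_j/\pi_j)\le\varphi(r_1)+\zeta$;
- any $k$ values with interval counts $k_j=k\nu_j+O(1)$, $\sum_jk_j=k$, satisfy (4) for large $n$.

W.h.p., interval $j$ contains $N_j=(1-\rho+o(1))\pi_jN$ authentic values. Since $k\ll N$, Stirling's formula shows that a trial is promising with probability at least

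$$\frac{\prod_j\binom{N_j}{k_j}}{\binom Nk}\ge\exp\big(-\kappa(\lambda+\varphi(r_1))n-2\zeta n\big). \tag{5}$$

Let $f$ be the density of $(1+\theta)\chi_n^2$ conditioned to lie within $n^{2/3}$ of its mean. For large $n$, we have $f\le1$.

Given a promising $J$, the energy $E=|Yv|^2$ is $\sum_{i\in J}x_i^2$ plus an independent $\chi^2_{n-k}$ variable. Denote its density by $f_J$. By (3) and (4), a point in the support of $f$ corresponds to a chi-square value $(1-\kappa)r_2n+O(\zeta n)$. Stirling's formula therefore gives, on that support,

$$f_J\ge d_n:=\exp\big(-(1-\kappa)\varphi(r_2)n-C\zeta n\big),$$

where $C$ depends only on $\rho$ and $\theta$.

For the analysis, *mark* a promising trial with probability $d_nf(E)/f_J(E)\le1$. By (3) and (5), each trial is marked with probability at least $e^{-\Gamma n-(C+2)\zeta n}$. The trials are conditionally independent. For small enough $\zeta$, some trial is therefore marked w.h.p.

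The energy of the first marked trial has density $f$. Marking uses neither the orthogonal matrix nor any component orthogonal to $v$. So in this trial $Yv$ has a uniform direction, and $Y(I_p-vv^\top)$ is an independent standard Gaussian matrix on $v^\perp$. Hence $Y$ has law $P_v^n$ conditioned on an event of probability $1-o(1)$. By validity, its answer is $v$ w.h.p.

It remains to analyze the selection rule, which is that of Xu et al. (2013). Since $\mathrm{KL}(P_w\|\mathcal N(0,I_p))=I$, validity and Fano's inequality give $\log|K|=O(n)\ll N$. Let $\hat V(w)$ be the selection score divided by $t$. It is at most the empirical second moment of the authentic samples along $w$. Thus w.h.p., uniformly over $K$,

$$\hat V(w)\le1+\theta\langle w,v\rangle^2+o(1).$$

Any $t$ observations include at least $2t-N$ authentic ones, so

$$\hat V(v)\ge(1+\theta)\,\mathcal V\Big(\frac{1-2\rho}{1-\rho}\Big)-o(1).$$

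Comparing the two bounds finishes the proof. □

## 4. Proofs of Section 1.2

### 4.1. Proof of Theorem 3

Construct $K$ and $\mathcal P$ as in Section 3.1, with the given $m$. Let $\gamma=\epsilon/4$ and

$$T(Y)=\max\big\{|Yo|^2/|o|^2:\ o\in\mathcal P\cup\{e_1,\dots,e_p\}\big\}.$$

The algorithm returns $v$ if

$$|Yv|^2>\max_{w\in K\setminus\{v\}}|Yw|^2+\gamma T(Y). \tag{6}$$

Otherwise it returns the best member of $K\setminus\{v\}$.

Its empirical loss is at most $\gamma T(Y)/r\le\gamma\|\hat\Sigma\|$, which proves (a).

For (b), apply Bernstein's inequality to the at most $e^{2m}$ unit directions occurring in $K$ and in $T$. With probability at least $1-e^{-m}$, each satisfies $|u^\top(\hat\Sigma-\Sigma)u|\le\epsilon\sigma^2/4$. Since $\|\Sigma\|\le\sigma^2$, we then have $T(Y)/r\le2\sigma^2$. The population loss is at most $2\gamma\sigma^2+\epsilon\sigma^2/2=\epsilon\sigma^2$.

For the lower bound, use the simulation of Section 3.2. Lookups, projections and outputs are treated as before, using (2) and replacing $n$ by $m$. It remains to bound the probability of (6) for a fixed $Y\ne0$, outside the event that its simulated answer is entry $j^*$.

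Condition (6) is scale invariant, so assume $\|Y\|^2=p$. Put $\tau=\|Y\|_F^2/p$. Apply Lemma 1(iii), and Lemma 1(ii) at the top right singular vector of $Y$:

$$\max_{w\in W}|Yw|^2\ge\max\{(1-o(1))\tau,\ m\}\ge(1-\gamma/4)\tau+\gamma m/8.$$

Let $h=\lceil\gamma m/(200\theta)\rceil$, and let $\ell_*$ be the $h$-th largest $\ell_i$. Except with probability $(1-\rho)^h$, one of the top $h$ indices is an outlier. In that case,

$$T(Y)\ge\max\{\tau,\ p\ell_*/2\}\ge\tau/2+p\ell_*/4,$$

and (6) requires

$$|Yv|^2\ge R:=(1+\gamma/4)\tau+\gamma m/8+\gamma p\ell_*/4.$$

The matrix in Lemma 4(a) has $\|S\|\le2(1+\theta)$ and $\operatorname{tr}S\le\tau+2\theta(2h+N\ell_*)$. Since $N\ll p$,

$$R-(1+\gamma/4)\operatorname{tr}S\ge\gamma m/8-8\theta h+\ell_*(\gamma p/4-4\theta N)\ge\gamma m/16.$$

Take $s_0=\gamma/(16(1+\theta))$. We have $-\log(1-x)\le(1+\gamma/4)x$ on $[0,\gamma/8]$, so Lemma 4(a) gives

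$$\mathbb P[|Yv|^2\ge R]\le e^{-s_0\gamma m/32}.$$

An algorithm call is therefore revealing with probability at most $e^{-m}+e^{-\rho h}+e^{-s_0\gamma m/32}$. A union bound proves the theorem for small enough $c$. □

### 4.2. Proof of Theorem 4(a)

We construct outliers that cancel the signal while leaving the law of the observations equal to that of a clean sample with a random mean.

Draw $\mu_0\sim\mathcal N(0,I_p/p)$. Given $\mu_0$, let $Z$ have $N$ independent rows with law $\mathcal N(\mu_0,I_p)$. The Gaussian posterior formula gives

$$\mu_0=\bar\mu+g,\qquad\bar\mu=\frac{Z^\top\mathbf 1}{p+N},\qquad g\sim\mathcal N\Big(0,\frac{I_p}{p+N}\Big),$$

with $g$ independent of $Z$. Let $h=Z\bar\mu$, let $Z^+$ be the pseudoinverse, and let $\Pi=Z^+Z$.

Independently draw Bernoulli variables $B_i$ with mean $q=\rho/2$. Put $\mathcal O=\{i:B_i=1\}$ and $d_i=h_iB_i/q$. Define

$$\mu=\Pi\mu_0-Z^+d+\beta(I_p-\Pi)\mu_0,$$

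where $\beta\ge0$ is chosen so that $|\mu|=|\mu_0|$. If no such $\beta$ exists, put $\mu=\mu_0$.

**The instance is legitimate.** For $i\notin\mathcal O$, we have $\langle z_i,\mu\rangle=\langle z_i,\mu_0\rangle$. Given $\mathcal O$, the tuples $(\mu,(z_i)_{i\notin\mathcal O})$ and $(\mu_0,(z_i)_{i\notin\mathcal O})$ therefore have the same Gram matrix. Both have orthogonally invariant laws, so their laws are equal.

Consequently, given $\mu$ and $\mathcal O$, the rows outside $\mathcal O$ are i.i.d. $\mathcal N(\mu,I_p)$. W.h.p. $|\mathcal O|\le\rho N$, and surplus authentic rows may be counted as outliers.

**Typical bounds.** W.h.p., $|\mu_0|=1+o(1)$, all singular values of $Z$ are $(1+o(1))\sqrt p$, and $|Z\mu_0|=O(\sqrt N)$.

Write $(p+N)h_i=|z_i|^2+\langle z_i,s_i\rangle$, where $s_i=\sum_{j\ne i}z_j$ has norm at most $2\sqrt{Np}$. Given $\mu_0$ and $s_i$, the last inner product is Gaussian. A union bound shows that w.h.p. it is at most $3|s_i|\sqrt{\log p}$ in absolute value for every $i$. As $N\le p/\log p$, we get $\max_i|h_i|\le8$.

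It follows that $|\Pi\mu_0|+|Z^+d|=o(1)$. Thus $\beta$ exists and is at most $2$.

**The calls reveal nothing.** Put $v=\mu/|\mu|$ and $a=|\mu|$. Insert $v$ in a random list and simulate as in Section 3.2. On the typical event, every unit $y$ satisfies

$$\langle y,\mu\rangle=\sum_i\big((Z^+)^\top y\big)_i\,h_i\,(1-B_i/q)+\langle\Pi y,g\rangle+\beta\langle(I_p-\Pi)y,g\rangle. \tag{7}$$

The coefficient vector in the sum has norm at most $16/\sqrt p$. For a simulated call, it is independent of the $B_i$. By Lemma 2, the sum exceeds $\frac12\sqrt{m/p}$ in absolute value with probability at most $2\exp(-c'\rho^2\log(1/\rho)m)$.

The other two terms total at most $|\langle\Pi y,g\rangle|+2|\langle(I_p-\Pi)y,g\rangle|$ in absolute value. This exceeds $\frac12\sqrt{m/p}$ with probability at most $4e^{-c'm}$. Here $c'>0$ is universal.

For small enough $c$, a union bound shows that w.h.p. $|\langle y,\mu\rangle|\le\sqrt{m/p}$ for all simulated projections and outputs $y$. Also, no simulated answer is entry $j^*$. By Lemma 1(ii), no call is revealing, and every output has E.V $O(m/p)\to0$. Fix $K$ and $\mu$ by averaging. □

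### 4.3. Proof of Theorem 4(b)

Let $\delta=1/200$, and let $\mathcal Z$ index the authentic samples. If $C$ is large, then w.h.p. every $w\in K$ satisfies

$$\sum_{i\in\mathcal Z}\langle z_i,w\rangle^2\le16N,\qquad\Big|\sum_{i\in\mathcal Z}\langle z_i-av,w\rangle\Big|\le\delta N. \tag{8}$$

Put $k=\lceil(16\rho/\delta)^2N\rceil$. Choose $\rho_0$ so that $k\le\rho N$ for large $N$, and $4\sqrt\rho+2\rho\le\delta$.

We apply the reweighting rule of Yang & Xu (2015) to small subsets. Start with weights $\alpha_i=1$. Search for a set $J$ with $|J|\le k$ and a vector $w\in K$ such that

$$\Big|\sum_{i\in J}\alpha_i\langle z_i,w\rangle\Big|>8\sqrt{kN}. \tag{9}$$

This takes two projections for each $J$. If a pair is found, multiply each positive $\alpha_i$, $i\in J$, by

$$1-\frac{|\langle z_i,w\rangle|}{\max_{j\in J,\ \alpha_j>0}|\langle z_j,w\rangle|},$$

and repeat. Every round zeroes a weight, so there are at most $N$ rounds.

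By (8) and Cauchy–Schwarz, the authentic samples contribute at most $4\sqrt{kN}$ to $\sum_{i\in J}\alpha_i|\langle z_i,w\rangle|$. They therefore lose less weight than the outliers in every round. Hence $\sum_{i\in\mathcal Z}(1-\alpha_i)\le\rho N$, and (8) gives

$$\Big|\sum_{i\in\mathcal Z}(1-\alpha_i)\langle z_i,w\rangle\Big|\le4\sqrt\rho\,N\qquad(w\in K).$$

At termination, divide the outliers into at most $2\rho N/k$ sets of size at most $k$. None satisfies (9), so their total contribution along any $w\in K$ is at most $16\rho N\sqrt{N/k}\le\delta N$.

Thus $\hat\mu=N^{-1}\sum_i\alpha_iz_i$ satisfies $|\langle\hat\mu-av,w\rangle|\le3\delta$ for all $w\in K$. Its projection $\hat w$ has $\langle\hat w,v\rangle\ge1-6\delta/a\ge0.9$. The number of calls is at most

$$2(N+1)(eN/k)^k+1=\exp\big(O(\rho^2\log(1/\rho)\,m)\big).\qquad\square$$

### 4.4. Proof of Proposition 1

Let $d=\lceil p^{\eta/7}\rceil$. One-way functions give pseudorandom generators with any polynomial stretch (Håstad et al., 1999). Take such a generator $G$ with values in $\{\pm1\}^{p-d}$, and write its seeds as $\sigma\in\{\pm1\}^d$ with $\sigma_1=1$. Define

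$$u_\sigma=\Big(0,\ \frac{G(\sigma)}{\sqrt{p-d}}\Big),\qquad v_\sigma=(d^{-3/2}\sigma,\ 0)+\sqrt{1-d^{-2}}\;u_\sigma,$$

and let $K=\{v_\sigma\}$.

For $1<j\le d$, the covariance of coordinates $1$ and $j$ is $\theta\sigma_j/d^3$. With $n=d^7$ clean samples, the empirical covariances reveal every $\sigma_j$ w.h.p. This gives a valid polynomial-time algorithm.

Write $v=v_\sigma$ and $u=u_\sigma$, so that $|v-u|\le2/d$. The log-likelihood ratio

$$\log\frac{dP_v}{dP_u}(z)=\frac\theta{2(1+\theta)}\langle z,v-u\rangle\langle z,v+u\rangle$$

exceeds $-\log(1-\rho)$ with $P_v$-probability $e^{-\Omega(d)}$. Take $H$ proportional to $(P_u-(1-\rho)P_v)_+$. Then $(1-\rho)P_v+\rho H$ is within total variation $e^{-\Omega(d)}$ of $P_u$.

An estimator with nonvanishing E.V on average over $\sigma$ would therefore also correlate with $u_\sigma$ when given $N$ samples from $P_{u_\sigma}$.

Now replace $G(\sigma)$ by uniform signs. The samples carry mutual information at most $NI\ll p$ about $u$. Any fixed unit vector has correlation at least $\zeta$ with $u$ with probability $e^{-\Omega(\zeta^2p)}$. By Fano's inequality, the estimator's correlation must vanish.

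Simulating the samples to the precision read by the estimator, and checking the correlation, would thus distinguish $G(\sigma)$ from uniform signs. This contradicts pseudorandomness. □
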